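# Doubly Logarithmic Regret in Non-Cooperative Configurable MDPs with Continuous Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-Cooperative Configurable Markov Decision Process, a configurator selects the transition model and an agent with unknown reward best responds. With finitely many configurations, observing the agent's actions suffices for bounded regret. What remains of this guarantee when the configurator controls $d$ continuous parameters? The minimax regret becomes linear. Nevertheless, we give a single algorithm whose regret after $K$ episodes is, for every agent reward, $\mathcal O(SH^3(4H)^d)\log\log K$ plus an instance-dependent constant, where $S$ is the number of states and $H$ the horizon. No gap, ergodicity or regularity assumption is needed. Conversely, we construct environments in which every algorithm suffers regret $\Omega((H-2)^d/d)\log\log K$ for almost every value of one unknown reward, even with noisy reward feedback. Thus $\log\log K$ is the optimal instance-wise rate, and its worst-case coefficient is $(\Theta(H))^d$ up to factors polynomial in $S$ and $H$.

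## 1 Introduction

The parameters of a configurable environment are often continuous, like the stiffness of a suspension or the probability that a door is open. Accordingly, Configurable Markov Decision Processes [16] allow a convex hull of transition models. Ramponi, Metelli, Concetti and Restelli [18] introduced the non-cooperative version (NConf-MDP), in which the agent optimizes a private reward. For $M$ configurations, their algorithm AfOCL has regret that is bounded in time, independent of the gaps, and linear in $M$.

Their Gridworld experiment obtains its configurations by discretizing the strength of an obstacle, and AfOCL slows down as the grid is refined. In $d$ dimensions, a grid of mesh $\delta$ has $\delta^{-d}$ points and may lose $\delta$ per episode, so tuning the AfOCL bound gives at best $K^{d/(d+1)}$. Their second algorithm, RfOCL, has a bound independent of $M$. That bound depends on the agent's smallest action gap, which vanishes wherever the agent changes its policy. What if we do not discretize at all?

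Three difficulties arise. The set of parameters inducing a given policy is bounded by algebraic hypersurfaces, and may be disconnected or end in a thin cusp. The best configuration may lie at the tip of that cusp, where a small error changes the agent's policy and causes a constant loss. Finally, a trajectory reveals only part of the policy.

**Contributions** We extend NConf-MDPs to a polytope of configurations (Section 3) and observe that no sublinear bound holds uniformly over the agent's reward (Section 4). We then present *Audited Configuration Tracking* (ACT), which uses only the agent's actions and has $\mathcal O(\log\log K)$ regret on every instance (Section 5). As in [18], the leading coefficient involves no gaps: it is $\mathcal O(SH^3(4H)^d)$ for every reward and any number of actions. The rate extends to every agent whose response is semialgebraic. Finally, we prove that both the rate and a coefficient close to $H^d$ are necessary (Section 6). The earlier doubly logarithmic bounds that we know of concern linear indifference boundaries (Section 7). The factor $H^d$ comes from cusps, which such boundaries cannot form. Proofs are in Appendix B.

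## 2 Preliminaries

A *finite-horizon MDP* has a state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, a transition model $p$, an initial distribution $\mu$, a reward $r:\mathcal S\to[0,1]$ and a horizon $H\ge2$. A policy is a map $\pi:\mathcal S\times[H-1]\to\mathcal A$. Its expected return is $\mathbb E[\sum_{h=1}^H r(s_h)]$.

A set is *semialgebraic over* a field $L\subseteq\mathbb R$ if it is a finite Boolean combination of polynomial inequalities with coefficients in $L$. A function is semialgebraic if its graph is. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(z,\rho)$ for the open ball.

## 3 Continuous NConf-MDPs

**Definition 3.1.** *A continuous NConf-MDP is a tuple $(\mathcal S,\mathcal A,(p_\theta)_{\theta\in\Theta},\mu,r_c,r_o,H)$. Here $\Theta\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, the transition model $p_\theta$ is affine in $\theta$, and $r_c,r_o:\mathcal S\to[0,1]$ are the rewards of the configurator and of the agent.*

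The configurator knows everything except $r_o$. The two expected returns $V_c^{\pi,\theta}$ and $V_o^{\pi,\theta}$ are polynomials in $\theta$ of degree less than $H$. The agent plays a policy $\pi_\theta$ maximizing $V_o^{\pi,\theta}$. Ties are broken in favor of the configurator (strong rule) or against it (weak rule), and then by a fixed order on policies.

The upper bound uses only one property of this response. Let $F$ be the countable field generated by $\mu$, $r_c$, and the coefficients of $p_\theta$ and of the facet equations of $\Theta$.

**Definition 3.2.** *Let $D\ge2$. A response $\theta\mapsto\pi_\theta$ is $(D,\ell)$-algebraic if it depends only on the signs of finitely many real polynomials of degree at most $D$, whose coefficients generate a field of transcendence degree at most $\ell$ over $F$.*

The best response is $(H,S)$-algebraic. Indeed, it depends only on the signs of the differences $V_o^{\pi,\theta}-V_o^{\pi',\theta}$ and $V_c^{\pi,\theta}-V_c^{\pi',\theta}$, whose coefficients lie in $F(r_o)$.

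## 4 Problem Formulation

In episode $k$ the configurator selects $\theta_k\in\Theta$ and the agent plays $\pi_{\theta_k}$. We set

$$V(\theta)=V_c^{\pi_\theta,\theta},\qquad V^*=\operatorname*{ess\,sup}_{\theta\in\Theta}V(\theta),\qquad \mathrm{Regret}(K)=\sum_{k\in[K]}\big(V^*-V(\theta_k)\big).$$

Under the weak rule $V$ is lower semicontinuous, so $V^*$ is the ordinary supremum, that is, the weak Stackelberg value. Under the strong rule, $V^*$ is at least this value and disregards only a null set of exact ties.

**Agent's Feedback** We use the two feedback models of [18]. Under *action-feedback*, the configurator sees $(s_1,a_1,\dots,a_{H-1},s_H)$. Under *reward-feedback*, it also sees a noisy agent reward at each step, which we take to be Bernoulli with mean $r_o(s_h)$.

The next result explains the choice of benchmark and the need for an instance-dependent constant.

**Proposition 4.1.** *There is an environment with $d=1$ and $H=3$ such that, under the strong rule, every action-feedback algorithm has the following properties.*

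1. *For every $K$, some $r_o$ gives $\mathbb E[\mathrm{Regret}(K)]\ge K$.*
2. *For some $r_o$, $\max_\theta V(\theta)=2$, yet almost surely $V(\theta_k)=0$ for all $k$.*

**Connections with Posted Pricing** A seller facing a buyer with a fixed unknown value also loses little on one side of a threshold and much on the other. Kleinberg and Leighton [9] obtain $\mathcal O(\log\log K)$ regret by approaching from the safe side and squaring the step after each refusal. We use their search along segments. The work lies in finding segments that are nearly optimal and reveal enough to locate the next ones.

## 5 Audited Configuration Tracking

ACT goes through a countable list of local procedures, called trackers, and dismisses each one that is shown to be wrong (Section 5.1). We then construct a list that always contains a correct tracker (Section 5.2).

### 5.1 Tests and Audits

A *partial policy* is a map $\sigma:U\to\mathcal A$ with $\emptyset\ne U\subseteq\mathcal S\times[H-1]$. Run $\sigma$ under $p_\theta$, aborting if it meets a pair $(s_h,h)\notin U$ with $h<H$. Let $f_\sigma(\theta)$ be the configurator's expected return, counting aborted runs as zero. Let $q_\sigma(\theta)$ be the smallest probability of reaching a pair of $U$. Both functions are known, $f_\sigma$ is a polynomial, and $q_\sigma$ is continuous.

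When $q_\sigma(\theta)>0$, the procedure $\mathrm{Test}(\theta,\sigma)$ plays $\theta$ repeatedly. It *fails* after an episode in which the agent contradicts $\sigma$ at a pair of $U$. It *passes* once all of $U$ has been visited without contradiction.

**Lemma 5.1.** *The length $\tau$ of a test satisfies $\mathbb E\tau\le SH/q_\sigma(\theta)$. Almost surely, the test passes if and only if $\pi_\theta|_U=\sigma$, and in that case $V(\theta)\ge f_\sigma(\theta)$. Moreover,*

$$(V^*-V(\theta))_+\,\mathbb E\tau\le (V^*-f_\sigma(\theta))_+\,\mathbb E\tau+H\,\mathbb 1\{\pi_\theta|_U\ne\sigma\}.$$

Thus a failure adds at most $H$, however long it takes to observe. The same principle gives AfOCL its bounded regret.

To avoid exact ties, fix $\xi^{(1)},\xi^{(2)},\ldots\in\mathbb R^d$ whose coordinates are jointly algebraically independent over $F$. A *grid* is a set $\Lambda=\xi^{(b)}+\mathbb Q^d$. Let $N_n=2^{2^n}$.

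A *tracker* consists of a partial policy $\sigma$, a grid $\Lambda$, a rational $q>0$, a budget $B$, a first phase $n_0\ge1$, and a deterministic rule. In each phase $n\ge n_0$, the rule requests exactly $N_n$ tests of $\sigma$, choosing each point from the outcomes of its own earlier tests. A tracker is *valid* for an agent if:

- **(V1)** every requested $\theta$ lies in $\Theta$ and has $q_\sigma(\theta)\ge q$;
- **(V2)** at most $B$ tests fail in each phase;
- **(V3)** every $\theta$ requested in phase $n$ has $f_\sigma(\theta)\ge V^*-N_n^{-2}$;
- **(V4)** $V\le V^*$ on $\Lambda\cap\Theta$.

Conditions (V1) and (V2) can be checked directly. Condition (V3) amounts to a claimed upper bound $\overline V$ on $V^*$, which ACT tries to refute once per phase.

---

**Algorithm 1** Audited Configuration Tracking (ACT)

**Input:** a countable list of trackers. Run the following for each in turn, moving on when it is dismissed.

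1. Set $\overline V=\infty$. Let $(\theta'_n,\sigma'_n)_{n\ge1}$ list all pairs with $\theta'\in\Lambda\cap\Theta$ and $q_{\sigma'}(\theta')>0$, each infinitely often.
2. **For** $n=n_0,n_0+1,\dots$:
   - Run the tests of phase $n$. Dismiss the tracker as soon as a request violates (V1) or an outcome violates (V2).
   - For each point $\theta$ tested, set $\overline V\leftarrow\min\{\overline V,f_\sigma(\theta)+N_n^{-2}\}$.
   - *Audit:* if $f_{\sigma'_n}(\theta'_n)>\overline V$, run $\mathrm{Test}(\theta'_n,\sigma'_n)$, and dismiss the tracker if it passes.

---

**Lemma 5.2.** *If the list contains a valid tracker, then ACT eventually keeps one tracker forever. If $B$ is its budget, there is $C<\infty$ such that, for all $K\ge2$,*

$$\mathbb E[\mathrm{Regret}(K)]\le H(B+1)\log_2\log_2K+C.$$

### 5.2 Boundary Trackers

Countably many trackers must serve uncountably many rewards, and nearly optimal configurations need not identify $r_o$. We therefore consider only the indifference hypersurfaces that are visible near an optimum. Among their coefficients we choose a transcendence basis $u$. Everything else that the tracker needs is algebraic over $F(u)$, and so is a smooth function of $u$ drawn from a countable family. Only $u$ has to be estimated.

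Fix $(D,\ell)$ and put

$$\kappa=33D^2(4D)^d,\qquad B=80\kappa\ell.$$

A *boundary tracker* has budget $B$ and a first phase with $\sqrt{N_{n_0}}\ge B$. Besides $\sigma,\Lambda,q,n_0$, it is specified by:

- an integer $0\le m\le\ell$, a closed rational box $\mathcal U\subset\mathbb R^m$, and a rational initial estimate $\widehat u\in\mathcal U$;
- directions $e_1,\dots,e_m\in\mathbb Q^d$;
- polynomials $R_1(\theta;v),\dots,R_m(\theta;v)$ in $\theta$;
- curves $\gamma_0(t;v),\dots,\gamma_m(t;v)$ in $\mathbb R^d$, each a finite linear combination of nonnegative rational powers of $t$.

The coefficients of $R_i$ and $\gamma_i$ are analytic functions of $v\in\mathcal U$ that are semialgebraic over $F$. Hence there are countably many boundary trackers, and their list does not depend on the agent.

---

**Algorithm 2** Phase $n$ of a boundary tracker, with $N=N_n$ and $t=N^{-4}$

1. For $i=0,\dots,m$, choose $\widehat z_i\in\Lambda$ within $t^{4\kappa}$ of $\gamma_i(t;\widehat u)$.
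2. For $i=1,\dots,m$, start with the directed segment from $\widehat z_i-t^{2\kappa}e_i$ to $\widehat z_i+t^{2\kappa}e_i$.
   - Repeat $80\kappa$ times: cut the segment into $\sqrt N$ equal parts and test their far endpoints in order until one fails. Keep that part, or the last part if none fails.
   - Let $\widetilde z_i$ be the start of the final segment.
3. Test $\widehat z_0$ repeatedly until the phase contains $N$ tests.
4. Replace $\widehat u$ by a minimizer of $\sum_iR_i(\widetilde z_i;v)^2$ over $v\in\mathcal U$ with $|v-\widehat u|\le t^{4\kappa}$.

The choices in steps 1 and 4 follow fixed deterministic rules.

---

**Regret Guarantees** The main technical step is the following.

**Lemma 5.3.** *For every $(D,\ell)$-algebraic response, some boundary tracker with parameters $(D,\ell)$ is valid.*

**Theorem 5.1** (Regret of ACT). *Run ACT with action-feedback on the boundary trackers with $(D,\ell)=(H,S)$. For every $r_o\in[0,1]^{\mathcal S}$ and either tie-breaking rule, there is $C<\infty$ such that, for all $K\ge2$,*

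$$\mathbb E[\mathrm{Regret}(K)]\le 2700\,SH^3(4H)^d\,\log_2\log_2K+C.$$

*Run on the boundary trackers of all $(D,\ell)$, ACT has regret $\mathcal O(\log\log K)$ against every semialgebraic response.*

Both statements follow from Lemmas 5.2 and 5.3. In the first, $B=2640\,SH^2(4H)^d$. In the second, the coefficient depends on the agent, but no model of the agent is needed. For example, the agent may use an unknown discount factor or an incorrect affine model of the transitions.

## 6 Lower Bound

Proposition 4.1 uses a different instance for each $K$, so it says nothing about the growth of regret on a fixed instance. The next theorem does.

**Theorem 6.1** (Lower bound). *Let $d\ge2$ and $H\ge16$. There are an environment with $\Theta=[0,1]^d$, two actions and $S\le dH$, and agent rewards $(r_o^\alpha)_{\alpha\in[0,1]}$, with the following property under the strong rule. For every algorithm, even a randomized one with reward-feedback, and for almost every $\alpha$,*

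$$\liminf_{K\to\infty}\frac{\mathbb E_\alpha[\mathrm{Regret}(K)]}{\ln\ln K}\ \ge\ \frac{(H-2)^d}{12(d+1)}.$$

The profitable region is a cusp of order $\nu=(H-2)^{d-1}$. To be $\delta$-optimal, the configurator must know about $\nu\log(1/\delta)$ digits of $\alpha$. A mistake at episode $k$ reveals only $\mathcal O(\log k)$ digits. Hence doubling the number of known digits takes $\Omega(\nu)$ mistakes.

## 7 Related Works

The closest work is [18], whose bounds require finitely many configurations. Maran et al. [15] study continuous configuration spaces for an agent with a fixed unknown policy, so their objective has no jumps caused by best responses. Chen, Wang and Yang [4] study a quantal follower, whose response is smooth. Learning from exact best responses in matrix games goes back to [11]. Zhao et al. [19] show that a best-responding follower can make the leader's worst-case problem much harder, and Proposition 4.1 is a simple example of this effect.

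After [9], doubly logarithmic regret was obtained for contextual pricing [17, 13] and for persuasion with two actions [5, 12]. For persuasion with more actions and an unknown prior, Li and Lin [12] give a worst-case rate of $\Theta(\log K)$. These works have linear indifference boundaries and explicit finite-time bounds. Theorem 5.1 allows arbitrary singular algebraic boundaries and partial observation of the response, and its additive constant necessarily depends on the instance.

Several of our tools are borrowed. Instance-wise rates are in the spirit of universal learning [3], and discarding hypotheses from a list is Gold's identification by enumeration [6]. Lemma B.2 is an effective Łojasiewicz inequality, proved by a degree count of the kind used in [10, 8]. The probes are selected as a barycentric spanner [1].

## 8 Conclusions

Passing from finitely many configurations to a continuum turns bounded regret into doubly logarithmic regret on each instance. The leading coefficient remains free of gaps, and its worst-case value is $(\Theta(H))^d$ up to polynomial factors. Noisy reward feedback does not remove this cost. The two coefficients still differ by a factor $2^{\mathcal O(d)}SH^3$, and our lower bound does not cover $d=1$.

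### Limitations

The results are information-theoretic, and we report no experiments. ACT uses exact real arithmetic and an enumeration, and we give no explicit bound on its additive constant. We also assume known transitions and deterministic tie-breaking, whereas [18] allows the agent to randomize among tied policies.

## A Notation

| Symbol | Meaning |
|---|---|
| $f_\sigma,\ q_\sigma$ | Return and least visit probability of a partial policy |
| $P_j,\ Z$ | Irreducible polynomials defining the response, and the union of their zero sets |
| $X$ | Parameters at which the agent agrees with $\sigma$ |
| $W$ | Indices of the boundaries of $X$ visible near the optimum |
| $\Omega,\ Y$ | A region around the optimum, and an open version of $X\cap\Omega$ |
| $u,\ L$ | The unknown numbers, and the field of reals algebraic over $F(u)$ |
| $c,\ C$ | Positive constants that may depend on the instance, but not on $t$ or $K$ |

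## B Missing Proofs

### B.1 Proofs of Section 4

*Proof of Proposition 4.1.* Let $\Theta=[0,1]$, $\alpha\in[1/2,1]$ and $\epsilon\in[0,1/2]$. There are two absorbing states $\oplus,\ominus$, and only the action at the initial state matters.

- Action $+$ leads with probability $\theta$ to a state with agent reward $\alpha$, followed by $\oplus$. Otherwise it leads to $\oplus$. The configurator earns 1 in these two states.
- Action $-$ leads with probability $1/2$ to a state with agent reward $\alpha^2-\epsilon^2$, and with probability $\theta/2$ to a relay. The relay leads with probability $\theta$ to a state with agent reward 1. All remaining transitions go to $\ominus$.

All other rewards are zero. The agent compares $\alpha\theta$ with $(\theta^2+\alpha^2-\epsilon^2)/2$, so $V(\theta)=2\cdot\mathbb 1\{|\theta-\alpha|\le\epsilon\}$. Until it hits this window, the algorithm behaves as it does against an agent that always plays $-$. Call that sequence of parameters $(\theta_k^-)$.

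For item 1, take $\epsilon=1/(8K)$ and $\alpha$ uniform. With probability at least $1/2$, all of $\theta_1^-,\dots,\theta_K^-$ miss the window, and the regret is $2K$. For item 2, take $\epsilon=0$ and choose $\alpha$ outside the countably many atoms of the variables $\theta_k^-$. $\square$

### B.2 Proofs of Section 5.1

*Proof of Lemma 5.1.* Couple the agent's trajectory with the run of $\sigma$ until the run aborts or the agent contradicts $\sigma$. For a fixed pair of $U$, each episode visits that pair or shows a contradiction with probability at least $q_\sigma(\theta)$. Summing the waiting times gives $\mathbb E\tau\le|U|/q_\sigma(\theta)$. The outcome is correct because the agent is deterministic.

Let $\rho$ be the probability that an episode shows a contradiction. The coupling gives $V(\theta)\ge f_\sigma(\theta)-H\rho$. A failed test contains exactly one such episode and a passed test contains none. Wald's identity therefore gives $\rho\,\mathbb E\tau=\mathbb 1\{\pi_\theta|_U\ne\sigma\}$. The remaining claims follow. $\square$

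*Proof of Lemma 5.2.* By Lemma 5.1, the sequence of tests and outcomes is almost surely deterministic. Only the lengths of the tests are random.

A valid tracker is never dismissed. Indeed, (V3) gives $\overline V\ge V^*$ throughout, so a passed audit would give $V(\theta')>V^*$, contradicting (V4). Hence there is a first tracker that is never dismissed. Its predecessors use finitely many tests, each of finite expected length, and contribute a constant to the regret.

This final tracker satisfies (V1) and (V2). Suppose it violates (V3). Then from some time on $\overline V\le a$, for some $a<V^*$. The semialgebraic set $\{V>a\}$ has positive measure, so it has interior and contains some $\theta'\in\Lambda$. Let $\sigma'$ be the restriction of $\pi_{\theta'}$ to the pairs it reaches with positive probability under $p_{\theta'}$. Then $q_{\sigma'}(\theta')>0$ and $f_{\sigma'}(\theta')=V(\theta')>a$. This pair is eventually audited and passes, a contradiction.

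So (V3) holds. By Lemma 5.1, the positive parts of the regret in the tests of phase $n$ have expected sum at most

$$N_n\cdot N_n^{-2}\cdot SH/q+HB.$$

An audit has $f_{\sigma'}(\theta')>\overline V\ge V^*$, so it adds at most $H$. Phase $n$ lasts at least $N_n$ episodes. Episode $K$ therefore occurs no later than phase $\max\{n_0,\lceil\log_2\log_2K\rceil\}$. Summing over phases and using $\sum_nN_n^{-1}<\infty$ completes the proof. $\square$

### B.3 Proofs of Section 5.2

We use the following standard facts. In (F1) and (F2), $L$ is a real closed subfield of $\mathbb R$.

- **(F1)** [2, Chs. 2, 5] A first-order sentence with coefficients in $L$ holds in $L$ if and only if it holds in $\mathbb R$. Sets defined by first-order formulas over $L$, and their connected components, are semialgebraic over $L$.
- **(F2)** [2, Ch. 3] Suppose a bounded subset of $\mathbb R\times\mathbb R^n$ is semialgebraic over $L$ and has a nonempty fiber over every small $t>0$. Then it has a selection $z(t)$ with a Puiseux expansion over $L$. In particular, for every $a$, some finite combination of nonnegative rational powers of $t$, with coefficients in $L^n$, is within $t^a$ of $z(t)$ for small $t$.
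- **(F3)** The common real zeros of two coprime polynomials form a set of dimension at most $d-2$. Finitely many such sets cannot disconnect a connected open subset of $\mathbb R^d$.
- **(F4)** [14] The critical values of a regular map from a smooth complex variety to $\mathbb C^n$ lie in a proper algebraic subset.
- **(F5)** [7, 14] The degree of a complex affine algebraic set, summed over its irreducible components, does not increase under intersection with an affine subspace or under taking the closure of a linear image. The image of $\mathbb C^d\times\mathbb C^n$ under all monomials of bidegree at most $(D,1)$ has degree $\binom{d+n}{d}D^d$.

**Setup.** Fix a $(D,\ell)$-algebraic response. Let $E$ be the field of reals algebraic over the field generated by $F$ and the coefficients of its defining polynomials. Factor the nonconstant defining polynomials and the facet equations of $\Theta$ over $E$. Let $P_1,P_2,\dots$ be the finitely many pairwise non-proportional irreducible factors. By (F1), they are also irreducible over $\mathbb R$.

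Choose a rational vector $e$ at which none of their top-degree forms vanishes. After a rational linear change of coordinates, write $\theta=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, with $e$ the last coordinate vector. Scale each $P_j$ so that $y^{D_j}$ has coefficient 1, where $D_j=\deg P_j$. The change of coordinates affects Algorithm 2 only through a constant factor in the tolerance of step 1.

Let $Z$ be the union of the zero sets of the $P_j$. A *cell* is a nonempty subset of $\Theta$ defined by prescribing a strict sign for every $P_j$. Cells are open and the response is constant on each, so $V^*=\sup_{\Theta\setminus Z}V$. Choose a cell $\mathcal C$, with policy $\pi$, and a point $\theta^*\in\overline{\mathcal C}$ with $V_c^{\pi,\theta^*}=V^*$.

Let $U$ be the set of pairs that $\pi$ reaches with positive probability under $p_{\theta^*}$. Put

$$\sigma=\pi|_U,\qquad X=\{\theta\in\Theta:\pi_\theta|_U=\sigma\}.$$

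Then $f_\sigma(\theta^*)=V^*$, $q_\sigma(\theta^*)>0$, $\mathcal C\subseteq X$, and $f_\sigma\le V^*$ on $X\setminus Z$.

Call $z\in\operatorname{int}\Theta$ a *wall point* of $P_j$ if:

- $P_j(z)=0$ and $\partial_yP_j(z)\ne0$;
- $P_i(z)\ne0$ for all $i\ne j$;
- exactly one of the two cells adjacent to $z$ lies in $X$.

Let $W$ be the set of $j$ for which $\theta^*$ lies in the closure of the wall points of $P_j$. Choose an open rational box around $\theta^*$ that contains no wall point of any $P_j$ with $j\notin W$. Let $\Omega$ be its intersection with $\operatorname{int}\Theta$. Shrink the box so that $q_\sigma\ge q$ on $\Omega$, for a rational $q>0$.

Among the coefficients of $\{P_j:j\in W\}$, choose a transcendence basis $u=(u_1,\dots,u_m)$ over $F$. Then $m\le\ell$. Let $L$ be the real closed field of reals algebraic over $F(u)$.

Every element of $L$ is the value at $u$ of a *branch*, meaning a function that is analytic near $u$ and semialgebraic over $F$. To see this, clear denominators in its minimal polynomial over $F(u)$. The root is simple, so the implicit function theorem applies.

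For $j\in W$, replace the coefficients of $P_j$ by branches to obtain $P_j(\theta;v)$, with $P_j(\cdot;u)=P_j$. Use constant branches for the coefficients 0 and 1, and the branch $v\mapsto v_i$ for $u_i$. The coefficients of $\nabla_vP_j(\cdot;u)$ lie in $L$.

**Lemma B.1.** *There is an open set $Y\subseteq\Omega$, semialgebraic over $L$ and disjoint from the zero sets of $P_j$ for $j\in W$, such that $Y\setminus Z=(X\cap\Omega)\setminus Z$. Moreover, $V^*\in L$.*

*Proof.* Let $\Sigma$ be the set where two of the $P_j$ vanish, or where some $P_j$ and $\partial_yP_j$ both vanish. Let $G$ be a connected component of $\Omega\setminus\bigcup_{j\in W}\{P_j=0\}$. By (F3), $G\setminus\Sigma$ is connected.

No point of $G\setminus\Sigma$ is a wall point. Each therefore has a neighborhood on which the indicator of $X$ is constant off $Z$. Since $Z$ is nowhere dense, these constants define a locally constant function on $G\setminus\Sigma$, which must be constant.

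Let $Y$ be the union of the components on which the constant is 1. It is semialgebraic over $L$ by (F1). It contains $\mathcal C\cap\Omega$, and $f_\sigma\le V^*$ on its dense subset $Y\setminus Z$. Hence $V^*=\sup_Yf_\sigma$, which lies in $L$ by (F1). $\square$

The next lemma bounds how thin a cell or a wall can be. Put $\beta=16(4D)^d+1$.

**Lemma B.2.** *Let $g_1,\dots,g_n$ be real polynomials of degree at most $D$, with $n\ge1$. Let $\mathcal E$ be either (i) the set $\{g_1,\dots,g_n>0\}$, or (ii) its intersection with $\{P=0\}$, where $P$ is real, $\deg P\le D$ and $g_1=\pm\partial_yP$. Suppose $\theta^*\in\overline{\mathcal E}$. Then for every small $t>0$ there is $z\in\mathcal E$ with $|z-\theta^*|\le t$ and $g_i(z)\ge t^\beta$ for all $i$.*

*Proof.* Let $\mathcal V=\mathbb C^d$ in case (i), and $\mathcal V=\{P=0,\ \partial_yP\ne0\}\subset\mathbb C^d$ in case (ii). Put $g_0(\theta)=\sum_l(\theta_l-\theta_l^*)^2$.

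*Generic weights.* For $I\subseteq\{0,\dots,n\}$, consider the map on $\{(\theta,\tau,\epsilon):\theta\in\mathcal V,\ \tau\epsilon\ne0\}$ whose components, indexed by $I$, are $g_0/\tau$ and $g_i/\epsilon$. By (F4), there are real $c_0,\dots,c_n\in[1/2,1]$ such that $(c_i)_{i\in I}$ is a regular value for every $I$.

Each fiber $\mathcal M_I$ is then smooth. Its equations are $g_0=c_0\tau$ and $g_i=c_i\epsilon$ for the indices in $I$, together with $P=0$ in case (ii). Their differentials are independent on $\mathcal M_I$. In particular, a nonempty fiber has at most $d+2$ equations.

*A maximization problem.* For $0<\tau\le1$, let $\varphi(\tau)$ be the largest $\epsilon$ for which some real $\theta$ satisfies $g_0\le c_0\tau$ and $g_i\ge c_i\epsilon$ for all $i\ge1$, and also $P=0$ in case (ii). It is attained by compactness, positive because $\theta^*\in\overline{\mathcal E}$, and bounded.

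Take a maximizer and let $I$ be its set of active inequalities. Then $(\theta,\tau,\varphi(\tau))\in\mathcal M_I$. The $\theta$-gradients of the equations of $\mathcal M_I$ are dependent there, since otherwise the implicit function theorem would let us increase $\epsilon$ with $\tau$ fixed. Let $\lambda$ be a dependence with one coordinate equal to 1.

The equations of $\mathcal M_I$, the dependence relation and this normalization define a complex algebraic set $\mathcal K$ in the variables $(\theta,\tau,\epsilon,\lambda)$. Only finitely many such sets occur.

*The projection is at most a curve.* Consider a point of $\mathcal K$ in the Zariski-open part where $\theta\in\mathcal V$ and $\tau\epsilon\ne0$. The $\lambda$-combination of the differentials is nonzero, involves only $d\tau$ and $d\epsilon$, and vanishes on the tangent space of $\mathcal M_I$. So $(\tau,\epsilon)$ is a critical value of the projection $\mathcal M_I\to\mathbb C^2$. By (F4), an irreducible component of $\mathcal K$ through our maximizer projects into a curve or a point.

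*Its degree.* The equations of $\mathcal K$ have degree at most $D$ in $\theta$. They are jointly affine in $(\tau,\epsilon,\lambda)$, which comprises at most $d+4$ variables. They are thus linear in the monomials of (F5), and so is the projection. The closure of the projected component has degree at most

$$\binom{2d+4}{d}D^d\le8(4D)^d=:\delta.$$

Hence $(\tau,\varphi(\tau))$ is always a zero of one of finitely many nonzero complex polynomials of degree at most $\delta$. Write such a polynomial as $\epsilon^a(G_0(\tau)+\epsilon G_1(\tau,\epsilon))$ with $G_0\not\equiv0$. For small $\tau$ we get

$$c\tau^\delta\le|G_0(\tau)|\le C\varphi(\tau).$$

Take $\tau=t^2$ and note that $\beta=2\delta+1$. $\square$

We next show that a small piece of an irreducible hypersurface detects every perturbation of its equation. Here $\|Q\|$ is the Euclidean norm of the coefficients.

**Lemma B.3.** *Let $x_0$ range over a bounded set and let $0<\rho\le1$. Suppose $\Gamma\subseteq\{P_j=0\}$ projects onto $\{|x-x_0|\le\rho\}$. Every real polynomial $Q$ of degree at most $D_j$ with no $y^{D_j}$ term satisfies*

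$$\sup_\Gamma|Q|\ge c\,\rho^{D^2}\|Q\|,$$

*where $c$ does not depend on $x_0,\rho,\Gamma,Q$.*

*Proof.* Let $\|Q\|=1$. Consider the resultant $\mathcal R_Q(x)=\prod_yQ(x,y)$, where $y$ runs over the complex roots of $P_j(x,\cdot)$ with multiplicity. It is polynomial in $x$ and in the coefficients of $Q$. The roots are $\mathcal O(1+|x|)$, so its degree in $x$ is at most $D^2$.

Since $P_j$ is irreducible and $Q$ has lower degree in $y$, the two are coprime, and $\mathcal R_Q\not\equiv0$. By compactness, $\|\mathcal R_Q\|\ge c$ uniformly in $Q$. Translating by $x_0$, rescaling by $\rho$, and using equivalence of norms on polynomials of bounded degree gives

$$\max_{|x-x_0|\le\rho}|\mathcal R_Q(x)|\ge c\rho^{D^2}.$$

For $(x,y)\in\Gamma$, all factors of the product are bounded and one of them is $Q(x,y)$. So $|\mathcal R_Q(x)|\le C|Q(x,y)|$. $\square$

**Lemma B.4.** *There are polynomials $R_i=\pm P_{j_i}$ with $j_i\in W$, and directions $e_i=\pm e$, for $i\in[m]$, with the following property. For every small $t>0$ there are points $z_0,\dots,z_m$ such that, writing $\mathbb B_i=\mathbb B(z_i,t^\kappa)$:*

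- **(a)** *each $\mathbb B_i$ lies in $\Omega$, $f_\sigma\ge V^*-\sqrt t$ on each $\mathbb B_i$, and $\mathbb B_0\subseteq Y$;*
- **(b)** *for $i\ge1$, $Y\cap\mathbb B_i=\{R_i(\cdot;u)>0\}\cap\mathbb B_i$, $R_i(z_i;u)=0$, and $\partial_{e_i}R_i(z_i;u)\le-t^\kappa$;*
- **(c)** *the matrix $J$ with rows $\nabla_vR_i(z_i;u)$ satisfies $|Jw|\ge t^\kappa|w|$ for all $w\in\mathbb R^m$.*

*Proof.* Note that $\kappa\ge(2\beta+2)D^2+1$. Lemma B.2(i), applied to $\mathcal C$, gives a point $z_0$ within $t$ of $\theta^*$ with $\mathbb B(z_0,t^{\beta+1})\subseteq\mathcal C\cap\Omega\subseteq Y$.

Fix $j\in W$. The wall points of $P_j$ form a finite union of sets of the type in Lemma B.2(ii), and one of them has $\theta^*$ in its closure. We obtain a wall point $(x_j,y_j)$ within $t$ of $\theta^*$ at which $|\partial_yP_j|$ and all $|P_i|$, $i\ne j$, are at least $t^\beta$. On the ball of radius $4t^{\beta+1}$ around it, these quantities are at least $t^\beta/2$. This ball lies in $\Omega$, and within it $Y$ is exactly one side of $\{P_j=0\}$.

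If $|x-x_j|\le t^{2\beta+2}$, then $|P_j(x,y_j)|\le Ct^{2\beta+2}$. So $P_j(x,\cdot)$ has a unique root within $t^{\beta+1}$ of $y_j$. These roots form a compact patch $\Gamma_j$. Every point of $\Gamma_j$ satisfies (b) with suitable signs. All the balls considered lie within $5t$ of $\theta^*$, where $f_\sigma\ge V^*-Ct$. This gives (a).

It remains to obtain (c), which is vacuous if $m=0$. Let $w\in\mathbb R^m$ be a unit vector and choose $i$ with $|w_i|\ge m^{-1/2}$. The number $u_i$ is a coefficient of some $P_j$ with $j\in W$. The polynomial $Q=\langle w,\nabla_vP_j(\cdot;u)\rangle$ then has $w_i$ as a coefficient and has no $y^{D_j}$ term. By Lemma B.3, the compact set

$$\mathcal G=\{\nabla_vP_j(z;u):j\in W,\ z\in\Gamma_j\}$$

satisfies $\max_{g\in\mathcal G}|\langle w,g\rangle|\ge ct^{(2\beta+2)D^2}$ for every unit $w$. In particular, $\mathcal G$ spans $\mathbb R^m$.

Choose $g_1,\dots,g_m\in\mathcal G$ with largest absolute determinant, and let $z_1,\dots,z_m$ be the corresponding points. By Cramer's rule, every $g\in\mathcal G$ is a combination of the $g_i$ with coefficients in $[-1,1]$. Hence $\sum_i|\langle w,g_i\rangle|\ge ct^{(2\beta+2)D^2}$, which gives (c) for small $t$.

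So far the indices and signs depend on $t$. For each of their finitely many values, the set of $t$ for which suitable points exist is semialgebraic. One value therefore works for all small $t$. $\square$

*Proof of Lemma 5.3.* We specify the tracker and then check its validity.

*The curves.* By Lemma B.1, conditions (a)–(c) are first-order over $L$. By (F2), we can select points $z_i(t)$ satisfying them and approximate each within $t^{4\kappa}$ by a finite Puiseux sum over $L$. Replace the coefficients of these sums by branches to obtain $\gamma_i(t;v)$. Let $\mathcal U$ be a closed rational box with $u$ in its interior, small enough that all branches used are analytic on it. Then, for small $t$ and $v\in\mathcal U$,

$$|\gamma_i(t;v)-z_i(t)|\le t^{4\kappa}+C|v-u|.\tag{P.1}$$

*The grid.* For some $b\le\ell+1$, the coordinates of $\xi^{(b)}$ are algebraically independent over $E$. Otherwise $E(\xi^{(1)},\dots,\xi^{(\ell+1)})$ would have transcendence degree at most $\ell+(\ell+1)(d-1)<(\ell+1)d$ over $F$, which is impossible. The corresponding grid $\Lambda$ misses $Z$. This gives (V4). It also shows that a test at a point of $\Lambda\cap\Omega$ passes exactly when the point lies in $Y$. Every point requested by Algorithm 2 lies in $\Lambda$.

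*The invariant.* Take $n_0$ so large that $\sqrt{N_{n_0}}\ge B$ and all estimates for small $t$, above and below, hold for $t\le N_{n_0}^{-4}$. We show that each phase starts with

$$|\widehat u-u|\le t^{4\kappa}.\tag{P.2}$$

For phase $n_0$, choose the rational initial estimate accordingly.

Assume (P.2). By (P.1), $|\widehat z_i-z_i(t)|\le Ct^{4\kappa}$. So $\widehat z_0\in\mathbb B_0$, and the $i$-th segment lies within $Ct^{2\kappa}$ of $z_i(t)$, hence in $\mathbb B_i$. Since $\sqrt t=N^{-2}$, property (a) gives (V1) and (V3) for this phase. The tests at $\widehat z_0$ pass, and each repetition in step 2 has at most one failure. This gives (V2).

By (b), the derivative of $R_i(\cdot;u)$ along its segment is at most $-t^\kappa/2$, while $|R_i(\widehat z_i;u)|\le Ct^{4\kappa}$. The half-length is $t^{2\kappa}$, so $R_i(\cdot;u)$ decreases from a positive to a negative value. The search therefore always keeps the part containing its zero. The final length is at most $N^{-40\kappa}=t^{10\kappa}$. Writing $\Phi(v)=(R_i(\widetilde z_i;v))_{i\in[m]}$, we obtain $|\Phi(u)|\le Ct^{10\kappa}$.

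The feasible set of step 4 is convex and contains $u$. On it, the Jacobian of $\Phi$ differs from $J$ by at most $Ct^{2\kappa}$. By (c), $|\Phi(v)-\Phi(u)|\ge\frac12t^\kappa|v-u|$ there. The minimizer $\widehat u'$ has $|\Phi(\widehat u')|\le|\Phi(u)|$, so

$$|\widehat u'-u|\le4t^{-\kappa}|\Phi(u)|\le Ct^{9\kappa}\le(t^2)^{4\kappa}.$$

The next phase uses $t^2$ in place of $t$, so (P.2) is preserved. $\square$

### B.4 Proofs of Section 6

*Proof of Theorem 6.1.* Write $\theta=(x_1,\dots,x_{d-1},y)$.

*The environment.* The states are:

- initial states $c_0,\dots,c_d$, on which $\mu$ is uniform;
- absorbing states $\oplus$ and $\ominus$;
- prize states $[1]^+,[\alpha]^+$, which lead to $\oplus$, and $[1]^-,[\alpha]^-$, which lead to $\ominus$;
- for each $i\in[d-1]$, a chain of $H-2$ states. Each moves forward with probability $x_i$ and otherwise to $\oplus$. Moving forward from the last state leads to $[1]^+$.

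There are $d+7+(d-1)(H-2)\le dH$ states. The agent earns the bracketed amount in a prize state. The brackets are only names, so visiting a state does not disclose $\alpha$. The configurator earns 1 in the chains, in $[1]^+$ and $[\alpha]^+$, and in $\oplus$. All other rewards are zero. Entering chain $i$ at step 2 is worth $x_i^{H-2}$ to the agent.

State $c_0$ leads to $\ominus$ with probability $x_1$, and otherwise to $\oplus$. Actions matter only at $c_1,\dots,c_d$, as shown below. Unlisted probability goes to $\oplus$ under action $+$ and to $\ominus$ under action $-$.

| State | Action $+$ | Action $-$ | Agent plays $+$ iff |
|---|---|---|---|
| $c_i$, $1\le i\le d-2$ | chain $i$ | $[1]^-$ w.p. $x_{i+1}$ | $x_{i+1}\le x_i^{H-2}$ |
| $c_{d-1}$ | chain $d-1$ w.p. $\frac12$; $[\alpha]^+$ w.p. $\frac12$ | $[1]^-$ w.p. $\frac y2$ | $y-\alpha\le x_{d-1}^{H-2}$ |
| $c_d$ | chain $d-1$ w.p. $\frac12$; $[1]^+$ w.p. $\frac y2$ | $[\alpha]^-$ w.p. $\frac12$ | $\alpha-y\le x_{d-1}^{H-2}$ |

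Let $b(\theta)$ be the number of violated inequalities. Put $\Delta=(H-1)/(d+1)$ and $\nu=(H-2)^{d-1}\ge14$. The set $\{b=0\}$ has interior points with $x_1$ arbitrarily small. Therefore $V^*=H-1$, and

$$V^*-V(\theta)=\Delta\,(b(\theta)+x_1),\qquad b(\theta)=0\ \Longrightarrow\ |y-\alpha|\le x_1^\nu.\tag{P.3}$$

*Counting histories.* Fix all randomness: the algorithm's seed, the variables driving the transitions, and uniform variables $U_k$ generating the reward feedback $\mathbb 1\{U_k\le\alpha\}$. Each episode visits at most one state with reward $\alpha$, and the other feedback is deterministic.

Call episode $k$ a *mistake* if $b(\theta_k)>0$. The *record* up to time $T$ lists the mistakes with their sets of violated inequalities. Its *weight* is

$$w(T)=\sum_{\text{mistakes }k\le T}\ln(2^dk^2).$$

The sum of $e^{-w(T)}$ over all possible records is at most $\prod_k(1+k^{-2})\le e^2$. Hence at most $e^2T^{\nu/4}$ records have weight at most $\frac\nu4\ln T$.

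The violated inequalities determine the agent's policy. So, by induction on the episode, $\theta_1,\dots,\theta_T$ are determined by the record and by the position of $\alpha$ among $U_1,\dots,U_T$. There are at most $T+1$ positions.

Let $\mathcal E_T$ be the set of $\alpha$ for which both $\mathrm{Regret}(T)<\Delta\sqrt T$ and $w(T)\le\frac\nu4\ln T$. For such $\alpha$, some episode $k\le T$ has $b(\theta_k)=0$ and $x_1<T^{-1/2}$. By (P.3), $\alpha$ is within $T^{-\nu/2}$ of the last coordinate of $\theta_k$. The measure of $\mathcal E_T$ is thus at most

$$e^2T^{\nu/4}\cdot(T+1)\cdot T\cdot2T^{-\nu/2}=\mathcal O(T^{-3/2}).$$

By the Borel–Cantelli lemma, for almost every $\alpha$ and all large $T$,

$$\mathrm{Regret}(T)<\Delta\sqrt T\ \Longrightarrow\ w(T)>\tfrac\nu4\ln T.\tag{P.4}$$

*Counting mistakes.* Fix such an $\alpha$ and a large $K$. We may assume $\mathrm{Regret}(K)\le\Delta\ln K$, since otherwise the desired bound holds. Let $n$ be the number of mistakes up to $K$, and let $T_1=\lceil\ln^3K\rceil$.

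The regret is nondecreasing, so (P.4) gives $w(T)>\frac\nu4\ln T$ for all $T_1\le T\le K$. A mistake at time $T+1$ in this range adds at most $3\ln T$ to the weight, and so multiplies it by at most $1+12/\nu$. Also, $w(T_1)\le3n\ln T_1$. Therefore

$$\tfrac\nu4\ln K<w(K)\le3n\ln T_1\cdot e^{12n/\nu}.$$

Taking logarithms gives $n\ge(\nu/12-o(1))\ln\ln K$. Each mistake costs at least $\Delta$, so

$$\liminf_{K\to\infty}\frac{\mathrm{Regret}(K)}{\ln\ln K}\ge\frac{\Delta\nu}{12}\ge\frac{(H-2)^d}{12(d+1)}.$$

This holds for every realization of the randomness and almost every $\alpha$. By Fubini's theorem, for almost every $\alpha$ it holds almost surely. Fatou's lemma gives the bound in expectation. $\square$
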